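# A sumset criterion for the precision with which aerial transects locate a gas emission source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the linear plume model of Eckley, Kirch and Weber, we ask how the positions of the flight transects affect the estimation of the source. Suppose there are $d$ transects of $N$ observations each, the opening angle is known, and $N\to\infty$. For every flight plan the error is typically at most of order $1/(Nd)$. The optimal mean squared error, however, ranges from $1/(Nd)^2$ to $1/(N^2d)$. We prove that it has the slower order if and only if the set $Z$ of transect positions satisfies $|Z+Z|=O(d)$, with quasi-polynomial bounds in both directions. Equal spacing is therefore among the worst plans. For it we derive the exact optimal risk, which is proportional to $\zeta(2)/\zeta(3)$ and does not depend on the noise. For an unknown angle we give an upper bound in terms of additive energy and show that the criterion remains sufficient but is no longer necessary. The errors may be dependent in time and across transects.

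## 1 Introduction

A change point in a discretely observed series cannot be located more precisely than the distance between two observations. For the univariate localization theory we refer to Verzelen et al. (2023). If the changes in several series are functionally related, this limit can be passed, because different series meet their sampling grids at different offsets.

Eckley et al. (2020) introduced such a model for the remote sensing of gas emissions. An aircraft crosses a plume on $d$ parallel transects. Each crossing produces an epidemic change, and the change points lie on two lines that meet at the source. These authors construct estimators of the source, prove their consistency, and observe that many plumes cut the sampled transects in almost the same way.

In this article we ask where the transects should be flown. If two plumes give the same segmentation, no sensor can distinguish them. Which flight plans allow this to happen often enough to dominate the risk?

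The closest statistical work concerns regular grids and random designs. Berenstein et al. (1987) study the subpixel accuracy of digitized lines. Hall and Raimondo (1997) characterize the almost sure rates at which a random line can be recovered from an $m\times m$ grid; these equal $1/m$ grid spacings up to logarithmic factors. Korostelev and Tsybakov (1993) show that random designs can outperform regular ones in boundary estimation.

Our question also leads to gaps in random dilates of a finite set modulo one. Alon and Peres (1992) and Konyagin et al. (2000) bound such gaps by second moment arguments. To our knowledge, neither literature identifies the designs that are slowest, or the sets for which the second moment bound has the right order for gaps of constant length.

We show that the answer in both cases is given by the size of the sumset $Z+Z=\{z+z':z,z'\in Z\}$. The main step is an inverse theorem for gap probabilities (Theorem A.1). It is similar in spirit to the inverse Littlewood–Offord theorems of Tao and Vu (2009). It constrains the whole set $Z$, whereas a moment argument only finds a large structured subset.

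Section 2 gives the model and the main results, Section 3 compares some flight plans, and Section 4 concludes. Appendix A states the corresponding results on the circle, and Appendix B contains all proofs.

## 2 Change point analysis

### 2.1 Model of the data

A *flight plan* is a set $Z=\{z_1,\dots,z_d\}\subset[0,1]$ of $d\ge2$ distances downwind of a base line. The source $p=(x,y)$ has crosswind position $x$ and lies at distance $y$ upwind of that line. Let $\kappa$ be the tangent of half the opening angle, and put $\vartheta=(x,y,\kappa)$. The linear plume has edges
$$F_\vartheta(i)=x-\kappa(y+z_i),\qquad G_\vartheta(i)=x+\kappa(y+z_i).$$
As in Eckley et al. (2020), the observations are
$$X_i(t)=\mu_i+\Delta_i\mathbf 1_{\{F_\vartheta(i)<t/N\le G_\vartheta(i)\}}+e_i(t),\qquad i\le d,\ t\le N.$$

The plan is fixed before the plume is encountered, so we assess it on average over plumes. We assume the following.

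**(A1)** $\vartheta$ is uniform on a nondegenerate box $\Theta=[x_0,x_1]\times[y_0,y_1]\times[\kappa_0,\kappa_1]$, where $y_0,\kappa_0>0$ and $\kappa_1(y_1+1)<\min(x_0,1-x_1)$.

**(A2)** The $\mu_i$ and $\Delta_i$ are non-random, and $0<\underline\Delta\le|\Delta_i|\le\overline\Delta$.

**(A3)** The errors are independent of $\vartheta$, and for all real $c_{it}$,
$$\operatorname E\exp\Big(\sum_{i,t}c_{it}e_i(t)\Big)\le\exp\Big(\frac{\sigma^2}2\sum_{i,t}c_{it}^2\Big).$$

Assumption (A1) keeps the plume inside the surveyed strip. Assumption (A3) holds for every centred Gaussian array whose covariance matrix has operator norm at most $\sigma^2$, and thus for Gaussian moving averages.

### 2.2 Aggregation across transects

The multivariate estimator of Eckley et al. (2020), with diagonal weights, maximizes
$$A^M(\vartheta')=\sum_{i=1}^d\frac{S_{\vartheta'}(i)^2}{\sigma_i^2},\qquad S_{\vartheta'}(i)=\sum_{t=\lfloor NF_{\vartheta'}(i)\rfloor+1}^{\lfloor NG_{\vartheta'}(i)\rfloor}\big(X_i(t)-\bar X_i\big)$$
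over $\vartheta'\in\Theta$. The $\sigma_i$ are non-random numbers in a fixed compact subset of $(0,\infty)$, and may be misspecified. We write $\hat p_M$ for the source given by any measurable maximizer. If the angle is *known*, then $\kappa$ is observed along with the data, and the maximization is restricted to $\kappa'=\kappa$.

For an estimator $\hat p$, let $R_N(\hat p)=N^2\operatorname E\|\hat p-p\|^2$. For a known angle, define
$$R_*(Z)=\liminf_{N\to\infty}\ \inf_{\hat p}R_N(\hat p),\qquad R_M(Z)=\limsup_{N\to\infty}R_N(\hat p_M).$$
The corresponding quantities for an unknown angle are $R_*^u(Z)$ and $R_M^u(Z)$.

The constants $c,C>0$ may change from line to line. They depend on $\Theta$, $\underline\Delta$, $\overline\Delta$, $\sigma$ and the range of the weights, but never on $N$, $d$ or $Z$.

### 2.3 Estimation of the source for a known opening angle

We first establish the range of possible behaviour.

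**Theorem 2.1.** *For every flight plan the following hold.*

*(a) For all $t>0$, $\ \limsup_{N\to\infty}P(Nd\,\|\hat p_M-p\|>t)\le C/t$.*

*(b) $c/d^2\le R_*(Z)\le R_M(Z)\le C/d$.*

*(c) If $z_2-z_1,\dots,z_d-z_1$ are linearly independent over $\mathbb Q$, then $R_M(Z)\le C/d^2$.*

Thus a poor plan loses through rare, comparatively large errors. The main theorem identifies the poorest plans by their *doubling constant* $K=|Z+Z|/d\ge3/2$.

**Theorem 2.2.** *For every flight plan,*
$$\frac cd\exp\big(-C(\log K)^{13}\big)\le R_*(Z)\le R_M(Z)\le\frac Cd\exp\big(-c\sqrt{\log K}\big).$$
*In particular, along any sequence of plans, $R_*(Z)\asymp1/d$ if and only if $|Z+Z|=O(d)$. The same equivalence holds for $R_M(Z)$.*

**Remark 2.1.** The exponent in the upper bound is sharp up to a factor $\sqrt{\log\log K}$. There are plans with $K\to\infty$ and
$$R_*(Z)\ge\frac cd\exp\big(-C\sqrt{\log K\,\log\log K}\big).$$
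No bound of the form $C/(dK^c)$ is therefore possible.

Equal spacing has $K<2$, and in this case we can determine the optimal constant. Put $a=x+\kappa y$ and $b=x-\kappa y$, so that
$$G_\vartheta(i)=a+\kappa z_i,\qquad F_\vartheta(i)=b-\kappa z_i,\qquad p=\Big(\frac{a+b}2,\frac{a-b}{2\kappa}\Big).\tag{2.1}$$
The segmentation changes when $Na$ passes one of the *breakpoints* $t-N\kappa z_i$, or $Nb$ passes one of the breakpoints $t+N\kappa z_i$, where $t\in\mathbb Z$.

List the first family in increasing order as $(\lambda_j)$, and let $m=\lceil d^{1/3}\rceil$. If the multivariate estimator gives $\lambda_j\le N\hat a<\lambda_{j+1}$, set
$$N\tilde a=(\lambda_{j-m}+\lambda_{j+1+m})/2.$$
Define $\tilde b$ likewise from the second family, and obtain $\tilde p$ from (2.1).

**Theorem 2.3.** *Let $z_i=i/d$, and let $d\to\infty$ with $d/N\to0$. Then*
$$\lim d\,\inf_{\hat p}R_N(\hat p)=\lim d\,R_N(\tilde p)=\frac{\zeta(2)}{48\,\zeta(3)}\Big(1+\frac1{\kappa_0\kappa_1}\Big),$$
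*where $\zeta$ is the Riemann zeta function.*

Neither the size of the changes nor the error distribution enters this limit. On equally spaced transects, a noise-free sensor has the same first-order mean squared error as a noisy one.

### 2.4 Estimation of the source for an unknown opening angle

Fix $\rho\in(0,1/2)$. A plan is *spread* if it has subsets $Z_1,Z_2$, each with at least $\rho d$ elements, such that $\min Z_2-\max Z_1\ge\rho$. Constants may now depend on $\rho$. The *additive energy* of $Z$ is
$$\mathcal E(Z)=\#\{(i,j,k,l):z_i+z_j=z_k+z_l\}\in[d^2,d^3].$$

**Theorem 2.4.**

*(a) The lower bounds for $R_*$ in Theorems 2.1 and 2.2 also hold for $R_*^u$.*

*(b) Every spread plan satisfies $R_M^u(Z)\le C\,\mathcal E(Z)^{1/2}d^{-5/2}\le C/d$. If it also meets the condition of Theorem 2.1(c), then $R_M^u(Z)\le C/d^2$. Both bounds hold for $R_M(Z)$ too.*

*(c) For $\rho=1/10$ there are spread plans with $d\to\infty$, $K\ge c\sqrt d$ and $R_*^u(Z)\ge c/d$.*

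For the plans in (c), knowing the angle changes the order of the risk. The loss is in the coordinate $y$, which is also the direction in which Eckley et al. (2020) report weak identifiability.

**Remark 2.2.** The classical remedy of randomizing the design needs only small perturbations here. Draw the $z_i$ uniformly from subintervals of $[0,1]$ of length at least $1/(\kappa_0N)$, independently of each other and of the errors. Suppose that the plan is always spread, with the same two groups of transects. Then for large $N$, all $d\le N$ and every fixed $\vartheta\in\Theta$,
$$\operatorname E_\vartheta\|\hat p_M-p\|^2\le C/(Nd)^2,$$
whether or not the angle is known.

## 3 Some flight plans

The following orders hold for the optimal risk and for $\hat p_M$, with known or unknown angle, provided the plans are spread.

| Flight plan | $N^2\times$ mean squared error as $N\to\infty$ |
|---|---|
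| Equal spacing | $\asymp d^{-1}$ |
| Any fixed proportion of an equally spaced plan | $\asymp d^{-1}$ |
| A bounded number of shifted copies of an equally spaced plan | $\asymp d^{-1}$ |
| All sums $z_i+z_j$, $i\le j$, distinct | $O(d^{-3/2})$ |
| Rationally independent spacings | $\asymp d^{-2}$ |

In the first three rows $K$ is bounded, and in the fourth $\mathcal E(Z)\le2d^2$. A plan can look irregular and still be slow: deleting half of an equally spaced plan at random leaves the order unchanged.

## 4 Conclusions

For a linear plume with known angle, the flight plans with the worst order of mean squared error are exactly those with bounded doubling. The lower bounds hold without noise, and the existing multivariate estimator attains the upper bounds under dependent errors.

The results concern errors below one sampling interval in a model with sharp, straight edges. We do not claim that this effect dominates in the landfill data analysed by Eckley et al. (2020). Except in Theorem 2.3 and Remark 2.2, the limit $N\to\infty$ is taken first, and the required size of $N$ depends on the plan.

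The exponent 13 has not been optimized. We do not know whether equal spacing asymptotically maximizes the constant among all plans, and we have no exact criterion for an unknown angle.

# Appendix

## A Corresponding results on the circle

Write $\mathbb T=\mathbb R/\mathbb Z$ and $\chi(u)=\exp(2\pi\mathrm iu)$, and let $\|u\|_{\mathbb T}$ be the distance to the nearest integer. The group $\langle Z\rangle$ generated by $Z$ is free abelian. Assigning independent uniform values in $\mathbb T$ to a basis defines a random homomorphism $\xi:\langle Z\rangle\to\mathbb T$. With an independent uniform $U\in\mathbb T$, define the *phases*
$$\omega_z=U+\xi(z),\qquad z\in Z.$$
For a set of integers, this is a random dilate followed by a random rotation. By construction,
$$\text{the variables }\chi(kU+\xi(v)),\ (k,v)\in\mathbb Z\times\langle Z\rangle,\text{ are orthonormal.}\tag{A.1}$$
In particular, the phases are uniform and pairwise independent. Put
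$$\nu(s)=\#\{(z,t)\in Z\times\mathbb Z:0<\omega_z+t\le s\},\qquad\tau_m=\inf\{s:\nu(s)\ge m\}\le m.$$

Let $\ell_1,\dots,\ell_d$ be the lengths of the gaps between the phases, and set $\Gamma(Z)=\operatorname E\sum_j\ell_j^3$. Given $\xi$, the origin is uniformly placed relative to the phases. Hence $\Gamma(Z)$ is the mean squared length of the gap containing $0$. The same observation and convexity give
$$\Gamma(Z)=3\operatorname E\tau_1^2\ge d^{-2}.\tag{A.2}$$

All constants in this appendix are absolute.

**Theorem A.1.** *Let $L\ge2$ be an integer. If $P(\nu(1/L)\le L)\ge1/(Ld)$, then $\log K\le C_0(\log L)^2$.*

**Theorem A.2.** *For every $Z$, $\ \Gamma(Z)\ge d^{-1}\exp(-C(\log K)^{13})$.*

Part (a) of the next lemma is the usual second moment bound.

**Lemma A.1.** *For $s>0$ and $m\ge1$:*

*(a) $\operatorname E(\nu(s)-ds)^2\le ds$, $\ P(\tau_m>s)\le4m/(ds)$ and $\operatorname E\tau_m^2\le8m^2/d$.*

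*(b) $\operatorname E(\nu(s)-ds)^4\le Cs\,\mathcal E(Z)$.*

**Lemma A.2.** *If $z_i=i/d$ and $1\le n=o(\sqrt d)$, then $d\operatorname E\tau_n^2\to\zeta(2)/(6\zeta(3))$ as $d\to\infty$.*

Polanco et al. (2015) describe the limit law of the gaps of a random progression on the scale $1/d$. The moment in Lemma A.2 is instead determined by gaps of constant length, which come from fractions with small denominators. The same mechanism produces $\zeta(2)/\zeta(3)$ in the sum of cubed Farey spacings (Hall, 1970).

## B Proofs

We use the following facts about finite nonempty sets $A,B\subset\mathbb R$. Here $kA$ is the $k$-fold sumset and $\lambda\cdot A$ is a dilate. For (F1) and (F2) see Tao and Vu (2006, Chapters 2 and 6).

**(F1)** (Plünnecke–Ruzsa inequality and Ruzsa covering.) If $|A+A|\le M|A|$, then $|kA-lA|\le M^{k+l}|A|$. Any $A$ is covered by at most $|A+B|/|B|$ translates of $B-B$.

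**(F2)** (Balog–Szemerédi–Gowers.) If $M\ge2$ and $\mathcal E(B)\ge|B|^3/M$, then some $A\subset B$ satisfies $|A|\ge M^{-C}|B|$ and $|A+A|\le M^C|A|$.

**(F3)** (Bukh, 2008, Theorem 3.) If $|A+A|\le M|A|$ and the $\lambda_j$ are nonzero integers, then
$$|\lambda_1\cdot A+\dots+\lambda_k\cdot A|\le M^{7+12\sum_j\log_2(1+|\lambda_j|)}|A|.$$
This passes from sets of integers to sets of reals, because $\langle A\rangle$ has a homomorphism to $\mathbb Z$ that is injective on any prescribed finite subset.

**(F4)** (Sanders, 2012, Theorem 1.1.) If $|A+A|\le M|A|$, then $2A-2A$ contains a progression $Q=\{\sum_{j\le r}n_jv_j:|n_j|\le N_j\}$, with $v_j\in\langle A\rangle$, such that
$$r\le C\log^6(2M),\qquad|Q|=\prod_j(2N_j+1)\ge\exp(-C\log^7(2M))\,|A|.$$

**Proof of Theorem A.1.** Since $K\le d$, we may assume $d>16L^2$. Let $B=\{\nu(1/L)\le L\}$, and let $\operatorname E_B$ denote expectation conditional on $B$.

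*Step 1: a small set contains a combination of every good pair.* Let $\psi$ be the symmetric tent function on $\mathbb T$ with support $[0,1/L]$ and integral one. It is the convolution of two uniform densities of width $1/(2L)$, so
$$0\le\psi\le2L,\qquad|\hat\psi(h)|\le L^2/h^2,\qquad\sum_h|\hat\psi(h)|=2L.$$
On $B$ we have $\sum_z\psi(\omega_z)\le2L^2$. Hence the set of good points
$$Z'=\{z\in Z:\operatorname E_B\psi(\omega_z)\le1/4\}$$
omits at most $8L^2$ points, and $|Z'|\ge d/2$. For all $z,z'\in Z'$, the nonnegativity of $\psi$ gives
$$\frac12\le\operatorname E_B\big[(1-\psi(\omega_z))(1-\psi(\omega_{z'}))\big]=\sum_{h,h'\ne0}\hat\psi(h)\hat\psi(h')\operatorname E_B\chi(h\omega_z+h'\omega_{z'}).$$

Put $H=32L^3$. The terms with $\max(|h|,|h'|)>H$ contribute at most $8L^3/H=1/4$ in absolute value. The remaining weights have absolute sum at most $4L^2$. Thus there are $0<|h|,|h'|\le H$ with
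$$\big|\operatorname E_B\chi\big((h+h')U+\xi(hz+h'z')\big)\big|\ge1/(16L^2).$$

Let $\mathcal S$ be the set of $v\in\langle Z\rangle$ such that $|\operatorname E_B\chi(kU+\xi(v))|\ge1/(16L^2)$ for some $k$. The variable $\mathbf 1_B/P(B)$ has squared $L^2$ norm at most $Ld$. By (A.1) and Bessel's inequality, $|\mathcal S|\le256L^5d$. We can therefore give each pair $(z,z')\in Z'\times Z'$ one of $J=4H^2$ colours $(h,h')$ in such a way that
$$hz+h'z'\in\mathcal S.\tag{B.1}$$

*Step 2: a structured subset.* Some colour $(h,h')$ occurs on at least $d^2/(4J)$ pairs. By (B.1) and the Cauchy–Schwarz inequality, the equation
$$hu_1+h'u_2=hu_3+h'u_4$$
has at least $d^4/(16J^2|\mathcal S|)\ge L^{-C}d^3$ solutions in $Z'$. Let $r(v)$ count the representations of $v$ as a difference of elements of $Z'$. The number of solutions equals
$$\sum_vr(v/h)\,r(v/h')\le\sum_vr(v)^2=\mathcal E(Z').$$
By (F2), there is $A\subset Z'$ with $|A|\ge L^{-C}d$ and $|A+A|\le L^C|A|$.

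*Step 3: covering all of $Z$.* Assign to each $z\in Z'$ a most frequent colour $(h,h')$ among the pairs $(z,u)$, $u\in A$. There is then $A_z\subset A$ with $|A_z|\ge|A|/J$ and $hz+h'\cdot A_z\subset\mathcal S$.

Among the points assigned a given colour, choose a maximal set $Y_{h,h'}$ for which the sets $hz+h'\cdot A_z$ are pairwise disjoint. Then
$$|Y_{h,h'}|\le J|\mathcal S|/|A|\le L^C.$$
By maximality, every point assigned this colour lies in $Y_{h,h'}+(h'/h)\cdot(A-A)$. We take all colours and cover the points of $Z\setminus Z'$ individually. This covers $Z$ by at most $L^C$ translates of sets $(h'/h)\cdot(A-A)$ with $0<|h|,|h'|\le H$.

After clearing denominators, the sum of two such sets has the cardinality of
$$\lambda\cdot A-\lambda\cdot A+\lambda'\cdot A-\lambda'\cdot A$$
for some integers $0<|\lambda|,|\lambda'|\le H^2$. By (F3), this is at most $L^{C\log L}|A|$. Summing over all pairs of covering sets gives $|Z+Z|\le L^{C_0\log L}d$. ∎

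**Proof of Theorem A.2.** Apply (F4) to $Z$. We may take $r\ge1$. By (F1), $|Q|\le K^4d$ and $|Z+Q|\le K^5d$. Hence $Z$ is covered by $n\le\exp(C\log^7(2K))$ translates of $Q-Q$ within $\langle Z\rangle$.

Put $\delta_j=1/(8rn(2N_j+1))$, and partition $\mathbb T^r$ into boxes with sides $\delta_j$. Two independent copies of $(\xi(v_j))_j$ lie in the same box with probability at least $\prod_j\delta_j$. Their difference has the same law as either copy. Consequently,
$$P\big(\|\xi(v_j)\|_{\mathbb T}\le\delta_j\text{ for all }j\big)\ge(8rn)^{-r}/|Q|.$$
On this event, $\|\xi(v)\|_{\mathbb T}\le1/(8n)$ for all $v\in Q-Q$. The phases then lie in $n$ arcs of length $1/(4n)$, and so leave a gap of length at least $1/(2n)$. It follows that
$$d\,\Gamma(Z)\ge(2n)^{-3}(8rn)^{-r}K^{-4}\ge\exp(-C\log^{13}(2K)).$$
As $K\ge3/2$, this is the assertion. ∎

**Proof of Lemma A.1.** Each transect contributes to $\nu(s)$ the number $\lfloor s\rfloor$ plus a Bernoulli variable with mean $s-\lfloor s\rfloor$. Pairwise independence gives the variance bound. If $ds\ge2m$, Chebyshev's inequality yields
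$$P(\tau_m>s)=P(\nu(s)<m)\le4/(ds).$$
Otherwise the stated tail bound is trivial. Integrating it against $2s\,\mathrm ds$ over $[0,m]$ proves (a).

For (b), expand in $U$:
$$\nu(s)-ds=\sum_{h\ne0}c_hW_h\chi(hU),\qquad W_h=\sum_z\chi(h\xi(z)),\qquad|c_h|\le\min(s,1/|h|).$$
By (A.1), $\operatorname E|W_h|^4=\mathcal E(Z)$. Apply the Hausdorff–Young inequality in $U$, and then Minkowski's inequality in $L^3$. The fourth moment is at most
$$\operatorname E\Big(\sum_{h\ne0}|c_hW_h|^{4/3}\Big)^3\le\Big(\sum_{h\ne0}|c_h|^{4/3}\Big)^3\mathcal E(Z)\le Cs\,\mathcal E(Z).\qquad∎$$

**Proof of Lemma A.2.** The phases are $U+i\alpha$, $i\le d$, with $U,\alpha$ independent and uniform. Fix $s\in(0,1)$. By Dirichlet's theorem,
$$\alpha=\frac lq+\frac V{qd},\qquad\gcd(l,q)=1,\quad1\le q\le d,\quad|V|\le1.$$
Any $q$ consecutive phases are obtained from a coset of $q^{-1}\mathbb Z/\mathbb Z$ by moving each point less than $1/q$. At least $qs-3$ of them therefore lie in $(0,s]$. If $q\ge6/s$, this gives
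$$\nu(s)\ge\lfloor d/q\rfloor\,qs/2\ge ds/4>n$$
for large $d$. Only the finitely many arcs of values of $\alpha$ with $q<6/s$ remain, and these are disjoint for large $d$.

Fix one such $l/q$, together with $U$ and $V\ne0$. The phases lie in the $q$ arcs from $U+j/q$ to $U+(j+V)/q$, and become equidistributed in them as $d\to\infty$. Since $n=o(d)$, for almost every $(U,V)$ the indicator of $\{\nu(s)<n\}$ converges to the indicator that $[0,s]$ misses these arcs. Given $V$, the latter event has probability $(1-|V|-qs)_+$.

Using $\mathrm d\alpha=\mathrm dV/(qd)$ and bounded convergence, we obtain
$$d\,P(\tau_n>s)\to\sum_{q\ge1}\frac{\varphi(q)}q(1-qs)_+^2,$$
where $\varphi$ is Euler's function.

Now $d\operatorname E\tau_n^2=\int_0^12s\,d\,P(\tau_n>s)\,\mathrm ds$ for $n\le d$. The range $s<2n/d$ contributes at most $4n^2/d\to0$. On the remaining range the integrand is at most $8$, by Chebyshev's inequality. Dominated convergence gives the limit
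$$\sum_{q\ge1}\frac{\varphi(q)}{6q^3}=\frac{\zeta(2)}{6\zeta(3)}.\qquad∎$$

Two further lemmas connect these results with estimation. Let $P_\vartheta$ denote probability given $\vartheta$. Define the total displacement of the change points by
$$D(\vartheta,\vartheta')=\sum_i\Big(\big|\lfloor NF_{\vartheta'}(i)\rfloor-\lfloor NF_\vartheta(i)\rfloor\big|+\big|\lfloor NG_{\vartheta'}(i)\rfloor-\lfloor NG_\vartheta(i)\rfloor\big|\Big).$$

Let $\Omega_N$ be the event that $|\sum_{t\in J}e_i(t)|\le N^{1/6}|J|^{1/2}$ for every $i$ and every interval $J\subset\{1,\dots,N\}$. For $d\le N$, (A3) gives
$$P(\Omega_N^c)\le2N^3\exp\big(-N^{1/3}/(2\sigma^2)\big).$$
Our estimators are bounded, so $\Omega_N^c$ is negligible in all risk bounds below.

**Lemma B.1.** *For $N\ge C$ and all $\vartheta,\vartheta'\in\Theta$,*
$$P_\vartheta\big(A^M(\vartheta')\ge A^M(\vartheta),\ \Omega_N\big)\le\exp(-cD(\vartheta,\vartheta')).$$

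**Proof.** Consider one transect and drop its index. Changing its sign if necessary, assume $\Delta>0$. Let $I,I'\subset\{1,\dots,N\}$ be the true and candidate change regions. Put $w=|I|/N$ and $n=|I\triangle I'|$.

By (A1), both regions have length at least $cN$ and omit the first $cN$ observations. In particular, $c\le w\le1-c$. The means $s,s'$ of $S_\vartheta,S_{\vartheta'}$ under $P_\vartheta$ therefore satisfy
$$s-s'=\Delta\big((1-w)|I\setminus I'|+w|I'\setminus I|\big)\in[cn,Cn],$$
$$s+s'=\Delta\big((1-w)|I\cap I'|+w|I^c\setminus I'|\big)\in[cN,CN].$$

Let $\eta=\sum_{I'}e(t)-\sum_Ie(t)$. On $\Omega_N$ we have $|\eta|\le nN^{1/6}$, and
$$S_{\vartheta'}-S_\vartheta=\eta-(s-s')+O(nN^{-1/3}),\qquad S_{\vartheta'}+S_\vartheta=s+s'+O(N^{2/3}).$$
Multiplying these gives
$$S_{\vartheta'}^2-S_\vartheta^2\le(s+s')\eta-cnN+CnN^{5/6}.$$
For large $N$, the event in the lemma thus implies
$$\sum_i\frac{s_i+s_i'}{N\sigma_i^2}\,\eta_i\ge c\sum_in_i.$$
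The left side is a linear form in the errors. Its coefficients are non-random, and their squares sum to at most $C\sum_in_i$. By (A3), the probability is at most $\exp(-c\sum_in_i)$.

If $I$ and $I'$ intersect, then $n$ equals the contribution of this transect to $D$. Otherwise $n\ge cN$, while that contribution is at most $2N$. Hence $\sum_in_i\ge cD$. ∎

At finite $N$ there are four *phase vectors*, namely $\pm(NG_\vartheta(i))_i$ and $\pm(NF_\vartheta(i))_i$ modulo one. Almost surely none of their coordinates is zero. Evaluated at these vectors, $\nu(s)$ counts the grid points within $s/N$ of one edge, on one side of it. Likewise, $\tau_m$ is the distance from $Na$ or $Nb$ to the $m$-th breakpoint on one side. Let $T_m\le m$ be the largest of these four distances.

**Lemma B.2.**

*(a) For fixed $Z$, as $N\to\infty$,*
$$\big(\kappa,\ (NG_\vartheta(i))_i\bmod1,\ (NF_\vartheta(i))_i\bmod1\big)\overset{\mathcal D}{\longrightarrow}\big(\kappa,\ (U+\xi(z_i))_i,\ (U'-\xi(z_i))_i\big),$$
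*where $U'$ is uniform and $\kappa,U,U',\xi$ are independent. Thus each phase vector converges in law to $(\omega_z)_z$.*

*(b) For a known angle,*
$$c\,\Gamma(Z)\le R_*(Z)\le R_M(Z)\le C\sum_{m\ge1}e^{-cm}\operatorname E\tau_m^2.$$

**Proof.** The vector $(a,b,\kappa)$ has a density. For bounded measurable $f$, the Riemann–Lebesgue lemma gives
$$\operatorname E\big[f(\kappa)\chi(N(ka+k'b+v\kappa))\big]\to0$$
unless $k=k'=v=0$. Comparison with (A.1) proves (a).

For the upper bound in (b), let $\hat D$ be the displacement of the maximizer. For fixed $\kappa$, a segmentation is determined by the signed numbers of breakpoints passed by $Na$ and by $Nb$. At most $4k$ segmentations thus have displacement $k\ge1$. Lemma B.1 and (2.1) give
$$P_\vartheta(\hat D=k,\Omega_N)\le Ce^{-ck},\qquad N\|\hat p_M-p\|\le CT_{\hat D+1}.\tag{B.2}$$
Hence $R_N(\hat p_M)\le C\sum_me^{-cm}\operatorname ET_m^2+o(1)$. Each $\tau_m$ is bounded, and is continuous wherever no phase is zero. Part (a) and dominated convergence complete the upper bound.

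For the lower bound, reveal $\kappa$ and the true segmentation. The data then carry no further information about $\vartheta$. Conditionally, $(Na,Nb)$ is uniform on a product of two intervals between consecutive breakpoints, of lengths $\ell_a,\ell_b\le1$. The only exception is when this rectangle meets the boundary of the parameter set, which has probability $O(1/N)$.

Let $p^*$ be the source corresponding to the centre of the rectangle. Apart from that exception, $p^*$ is the conditional mean of $p$. With $\beta(\kappa)=1+\kappa^{-2}$, formula (2.1) yields
$$\inf_{\hat p}R_N(\hat p)\ge R_N(p^*)-\frac CN,\qquad R_N(p^*)=\frac1{48}\operatorname E\big[\beta(\kappa)(\ell_a^2+\ell_b^2)\big]+O(1/N),\tag{B.3}$$
uniformly in $Z$. By (a), the last expression tends to $\operatorname E\beta(\kappa)\,\Gamma(Z)/24$. ∎

**Proof of Theorem 2.1.** By (B.2), Lemma B.2(a) and Lemma A.1(a), the upper limit in (a) is at most $C\sum_me^{-cm}m/t$. Part (b) follows from Lemma B.2(b), (A.2) and Lemma A.1(a).

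In (c) the phases are independent and uniform, by (A.1). For $m\le d$, $\tau_m$ is a uniform order statistic, so
$$\operatorname E\tau_m^2=\frac{m(m+1)}{(d+1)(d+2)}.$$
For $m>d$ we have $\tau_m\le\lceil m/d\rceil\le2m/d$. Now apply Lemma B.2(b). ∎

**Proof of Theorem 2.2 and Remark 2.1.** The lower bound follows from Theorem A.2 and Lemma B.2(b). For the upper bound, put
$$L=\big\lfloor\exp\sqrt{(\log K)/(2C_0)}\big\rfloor.$$
If $L=1$, Theorem 2.1(b) suffices. Otherwise, Theorem A.1 shows that $P(\tau_m>1/L)<1/(Ld)$ for $m\le L$. For these $m$, Lemma A.1(a) and $\tau_m\le m$ give
$$\operatorname E\tau_m^2\le\int_0^{1/L}\frac{8m}d\,\mathrm ds+\frac{m^2}{Ld}\le\frac{9m^2}{Ld}.$$
For $m>L$ we have $\operatorname E\tau_m^2\le8m^2/d\le8m^3/(Ld)$. Lemma B.2(b) now yields $R_M(Z)\le C/(Ld)$, which proves the theorem.

For the remark, let $r\ge2$ and $\lambda=r^r$. Choose small positive $v_1,\dots,v_r$ that are linearly independent over $\mathbb Q$, and put
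$$A=\Big\{\sum_jn_jv_j:n_j\in\{0,\dots,\lambda-1\}\Big\},\qquad Z=A\cup\lambda\cdot A.$$
Then $\lambda^r\le d\le2\lambda^r$ and $|A+\lambda\cdot A|=\lambda^{2r}$. Hence $\log K\asymp r^2\log r$.

With probability $(4r\lambda)^{-r}$, we have $\|\xi(\lambda v_j)\|_{\mathbb T}\le1/(8r\lambda)$ for all $j$. On this event, $\xi(\lambda\cdot A)\subset[-1/8,1/8]$. Consequently, $\xi(A)$ lies within $1/(8\lambda)$ of the multiples of $1/\lambda$. Two consecutive multiples in $[1/4,3/4]$ therefore enclose a gap of length at least $3/(4\lambda)$. Thus
$$d\,\Gamma(Z)\ge c\lambda^{-3}(4r)^{-r}\ge\exp(-Cr\log r).$$
Since $r\log r\asymp\sqrt{\log K\log\log K}$, Lemma B.2(b) proves the remark. ∎

**Proof of Theorem 2.3.** The phases of the two edges are $Na+i\alpha$ and $Nb-i\alpha$, where $\alpha=N\kappa/d$. Given $(y,\kappa)$, each of $Na$ and $Nb$ has density $1+O(1/N)$ modulo one. The density of $\alpha$ modulo one, weighted by $\beta(\kappa)$, is a Riemann sum for $\operatorname E\beta(\kappa)$ with mesh $d/N$. Uniformly over measurable $\Phi\ge0$ on $\mathbb T^2$, we therefore have
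$$\operatorname E[\beta(\kappa)\Phi(Na,\alpha)]=(1+O(d/N))\Big(1+\frac1{\kappa_0\kappa_1}\Big)\int_{\mathbb T^2}\Phi.\tag{B.4}$$
The same holds for $(Nb,-\alpha)$.

By (A.2) and Lemma A.2, $d\,\Gamma(Z)\to\zeta(2)/(2\zeta(3))$. It follows from (B.3) and (B.4) that $dR_N(p^*)$ converges to the stated constant, and that no estimator does asymptotically better. It remains to show that $dN^2\operatorname E\|\tilde p-p^*\|^2\to0$.

Put $n=2m+1=o(\sqrt d)$. Suppose first that $\hat D\le m$. Each of the four breakpoints defining $\tilde p$ then lies between the first and the $n$-th breakpoint on its side of the true value. So $N\|\tilde p-p^*\|$ is at most $C$ times the sum of $\tau_n-\tau_1$ over the four phase vectors. If instead $\hat D=k>m$, then $N\|\tilde p-p^*\|\le Ck$, because consecutive breakpoints are at most one apart.

Using (B.2), (B.4) and $(\tau_n-\tau_1)^2\le\tau_n^2-\tau_1^2$, we obtain
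$$dN^2\operatorname E\|\tilde p-p^*\|^2\le Cd\big(\operatorname E\tau_n^2-\operatorname E\tau_1^2\big)+Cd\sum_{k>m}k^2e^{-ck}+o(1).$$
The first term tends to zero by Lemma A.2, and the second because $m\ge d^{1/3}$. ∎

**Proof of Theorem 2.4 and Remark 2.2.** Part (a) holds because revealing $\kappa$ cannot increase the optimal risk.

For (b), describe a candidate by $u=N(a'-a,b'-b,\kappa'-\kappa)$, and note that $N\|p'-p\|\le C|u|_\infty$. On the transect $z$, the edges move by $u_1+u_3z$ and $u_2-u_3z$ grid units.

Suppose that $s<|u|_\infty\le2s$. All these movements are at most $4s$. Moreover, one edge moves by more than $\rho s/4$, in a common direction, on all of $Z_1$ or on all of $Z_2$. Indeed, if $|u_3|>s/2$, one of the two groups lies on one side of the zero of $u_1+u_3z$, at distance at least $\rho/2$ from it. If $|u_3|\le s/2$, then $|u_1|>s$ or $|u_2|>s$, and one edge moves by more than $s/2$ everywhere.

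For $Y\subset Z$, let $\nu_Y(r)$ be the count $\nu(r)$ restricted to the transects in $Y$. For each of the four phase vectors, consider the three counts with
$$(Y,r)=(Z_1,\rho s/4),\quad(Z_2,\rho s/4),\quad(Z,4s).$$
Let $B_s$ be the event that one of these twelve counts lies outside $[|Y|r/4,\,4|Y|r]$. It is empty for $s\ge4/\rho$, since every transect contributes $\lfloor r\rfloor$ or $\lceil r\rceil$.

Off $B_s$, every candidate with $s<|u|_\infty\le2s$ has $D\ge cds$. Also, at most $64ds$ of the planes on which a change point jumps meet the cube $|u|_\infty\le2s$. This cube thus contains at most $C(1+ds)^3$ segmentations. By Lemma B.1, the maximizer $\hat u$ satisfies
$$P_\vartheta(s<|\hat u|_\infty\le2s,\ \Omega_N)\le\mathbf 1_{B_s}+C(1+ds)^3e^{-cds}.$$
Summing over $s=2^j/d$, $j\ge0$, gives, for large $N$ and $d\le N$,
$$R_N(\hat p_M)\le\frac C{d^2}+C\sum_{s=2^j/d<4/\rho}s^2P(B_s).\tag{B.5}$$
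The argument also applies when the maximization is restricted to $u_3=0$.

Apply Lemmas B.2(a) and A.1 to $Z_1$, $Z_2$ and $Z$. Markov's inequality gives
$$\limsup_{N\to\infty}s^2P(B_s)\le C\min\Big(\frac sd,\frac{\mathcal E(Z)}{d^4s}\Big).$$
The two terms are equal at $s=(\mathcal E(Z)/d^3)^{1/2}$, so the dyadic sum is at most $C\mathcal E(Z)^{1/2}d^{-5/2}$. This also dominates $d^{-2}$.

If the phases are independent, Chernoff's inequality gives $\limsup_NP(B_s)\le Ce^{-cds}$ instead. Then (B.5) yields $C/d^2$, which completes (b).

In Remark 2.2, fix $\vartheta$ and average over the plan. The coordinates of each phase vector are independent, with densities between $1/2$ and $2$. Each count thus has mean between $|Y|r/2$ and $2|Y|r$. Chernoff's inequality gives $P(B_s)\le Ce^{-cds}$ at finite $N$, and the argument for (B.5) proves the remark.

For (c), let $k=\lfloor\sqrt n\rfloor$ and
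$$Z=\{i/n:1\le i\le n\}\cup Y,$$
where $Y\subset(0,1/k]$ has $k$ elements and $\{1\}\cup Y$ is linearly independent over $\mathbb Q$. For large $n$ this plan is spread. Also $|Z+Z|\ge nk$, so $K\ge c\sqrt d$.

Obtain $\vartheta'$ from $\vartheta$ by keeping $a,b$ fixed and increasing $\kappa$ by $1/(10N)$. The edges on the transect $z$ move by $z/10$ grid units, and $|y'-y|\ge c/N$. In the limit law of Lemma B.2(a), consider the open event on which

- $U,U'\in(1/4,3/4)$;
- $\|\xi(1/n)\|_{\mathbb T}<1/(10n)$;
- the $2k$ phases belonging to $Y$ are farther than $1/(10k)$ from zero.

Its probability is at least $\frac14\cdot\frac1{5n}\cdot\frac35$. On it, no movement passes a grid point.

For large $N$ there is therefore a set of $\vartheta$, of probability at least $c/d$, on which $\vartheta'\in\Theta$ and the data have the same law under $\vartheta$ and $\vartheta'$. On this set, every estimator satisfies
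$$\operatorname E_\vartheta(\hat y-y)^2+\operatorname E_{\vartheta'}(\hat y-y')^2\ge c/N^2.$$
In the coordinates $(a,b,\kappa)$, the map $\vartheta\mapsto\vartheta'$ is a translation, and the prior density is bounded above and below on its support. Integration gives $R_*^u(Z)\ge c/d$. ∎
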